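# The Sample Complexity of Active Inverse Reinforcement Learning in Every Tabular Environment

Claude

*Autonomous unpublished manuscript*

## Abstract

In active Inverse Reinforcement Learning (IRL), an agent explores an unknown environment, consults an expert, and reports which reward functions explain the expert's choices. With $S$ states and $A$ actions, the worst-case cost of this task grows like $S^2A$. We characterize its cost in each individual environment and at every accuracy $\epsilon$. The answer is the value of an explicit experimental design problem that does not involve the expert. Every algorithm must pay this cost, even if it knows the expert and knows each transition probability up to a factor of two. A single algorithm with no such knowledge attains it, up to factors polynomial in the horizon and in logarithms, and an additive term proportional to $SA/\epsilon$. The same characterization holds for reward-free exploration. It is non-asymptotic and covers sample sizes at which most transitions are never observed. We also show that the feasible rewards of any one expert determine near-optimal policies for all rewards, so IRL is never substantially easier than reward-free exploration.

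## 1 Introduction

Inverse Reinforcement Learning (IRL; Ng and Russell, 2000) infers a reward function from the behavior of an expert. What a choice reveals about preferences depends on the consequences of the alternatives, so an agent that does not know the dynamics has to explore. Lindner, Krause and Ramponi (2022) formalized this as *active IRL*. Their algorithm, AceIRL, selects exploration policies by solving a design problem, with the aim of adapting to the problem at hand. They asked for a lower bound that would show whether IRL is harder than ordinary reinforcement learning (RL).

Later work settled the worst case. With horizon $H$, identifying all the rewards that explain an expert takes about $H^3S^2A/\epsilon^2$ episodes (Lazzati et al., 2024), a factor $S$ more than RL. This says little about a given environment.

For example, suppose the states are divided into groups of size $g$. The agent chooses a group and lands on a random state in it. Every action then leads to a uniformly random state. Estimating the transition distribution of one state-action pair is equally hard for all $g$. Yet we will see that the cost of this step is $S^2A/(g\epsilon^2)$, which ranges from the worst-case rate down to the rate of RL. An analysis that adds up separate confidence intervals for the pairs cannot detect this difference.

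In this work, we find the quantity that governs the cost in every tabular environment. Our contributions are the following.

- We show that the feasible rewards of any expert determine a near-optimal policy for every reward, with no further samples (Section 4.2).
- We define an explicit complexity $N(P,\epsilon)$ of a transition model $P$. It has two terms: a variance-sensitive form of the objective of AceIRL, and a term that pools all the pairs leading to the same state (Section 4.3).
- We prove that $N(P,\epsilon)$ gives a local minimax lower bound at every $P$, for every expert and every $\epsilon$ (Section 5).
- We give an algorithm, PoolIRL, that matches this bound without knowing $P$ (Section 6).
- We identify environments in which the cost is linear in $S$ (Section 7).

The bounds match up to polynomial factors in $H$ and logarithms, applied to both the accuracy and the number of episodes, and an additive $SA/\epsilon$ term. PoolIRL is not computationally efficient. Appendix A contains all proofs.

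## 2 Related Work

Metelli et al. (2021) began the statistical study of the feasible reward set, and Metelli et al. (2023) proved minimax bounds with a generative model. Zhao et al. (2024) and Lazzati et al. (2024) treat online exploration. The latter show that IRL and reward-free exploration share a worst-case rate. The lower bounds in these papers use specially constructed environments. Ours applies to each environment.

Reward-free exploration (Jin et al., 2020; Kaufmann et al., 2021) can be solved in $\tilde O(H^3S^2A/\epsilon^2)$ episodes (Ménard et al., 2021). The leading term becomes linear in $S$ for polynomially many rewards fixed in advance (Li et al., 2024; Ridel and Cohen, 2026; Chen and Zhang, 2026).

The closest work to ours is by Al-Marjani et al. (2023). They give an instance-dependent upper bound for all rewards, whose leading term already improves on $S^2A$ in well-mixing environments. It has an additive term of higher degree in $S$, and no matching lower bound for reward-free exploration. To our knowledge, no non-asymptotic instance-wise characterization was known for either problem.

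Our formula has two further antecedents. Sums of square roots of probabilities govern the local difficulty of learning one discrete distribution (Cohen et al., 2020). A row term plus a column term governs the $\ell_\infty\to\ell_1$ norm of a random matrix (Gittens and Tropp, 2009). Here the norm also contains a maximum over policies, and the rows are sampled adaptively through unknown dynamics. The proofs use several classical tools: potential shaping (Ng et al., 1999), Assouad's method, and the greedy analysis of set cover.

## 3 Preliminaries

**Environment.** There are $S$ states, $A\ge2$ actions, a fixed initial state $s_1$, and a transition model $P=(P_1,\dots,P_H)$. An episode is $s_1,a_1,\dots,s_H,a_H,s_{H+1}$. As in the later IRL literature, transitions may depend on the step. We call $x=(s,a)$ a *pair*, write $\mathcal X$ for the set of pairs, and use $y$ for next states.

**Rewards and values.** A reward $r=(r_1,\dots,r_{H+1})$ takes values in $[-1,1]$. Its last component depends only on the final state. Policies are Markov and may be stochastic. Let $d_h^\pi$ be the law of $(s_h,a_h)$ under $\pi$, and $d^\pi_{H+1}$ the law of $s_{H+1}$. The return is $J(\pi,r)=\sum_h\langle d_h^\pi,r_h\rangle$. We write $V_h^\pi$ and $V_h^*$ for the usual value functions.

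**Visitation.** The set $\{d_h^\pi\}_\pi$ is the convex hull of the laws of deterministic policies. History-dependent behavior produces no other laws (Puterman, 1994). We put $\operatorname{reach}_h(U)=\max_\pi d_h^\pi(U)$. Throughout, a set used as an argument denotes a sum over that set.

**Transition variances.** Define
$$q_h(x,y)=P_h(y|x)\bigl(1-P_h(y|x)\bigr),\qquad \sigma_h(x)=\sum_yq_h(x,y).$$
Thus $\sigma_h(x)$ is the probability that two independent successors of $x$ differ.

**Constants.** For $\epsilon,\delta\in(0,1)$, let $L=\lceil C_0\ln(2SAH/(\epsilon\delta))\rceil$, where $C_0$ is a sufficiently large absolute constant. The symbols $\lesssim$, $\gtrsim$ and $O(\cdot)$ hide absolute constants that do not depend on $C_0$. One extra factor of $L$ therefore absorbs any of them.

## 4 Active IRL and Its Complexity

We first state the learning goal, then relate it to planning, and finally define the complexity measure.

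### 4.1 Problem Definition

The agent plays episodes of its choice. At each visited state it sees the action of a deterministic expert $\pi^E$.

**Definition 1 (Feasible rewards).** The feasible set $\mathcal R$ consists of the rewards for which $\pi^E$ is optimal from every state at every step. The *gap* of a reward is
$$\operatorname{gap}(r)=\max_{\pi,\ h\le H}\ \mathbb E_\pi\bigl[V_h^*(s_h)-V_h^{\pi^E}(s_h)\bigr].$$

The gap is the largest expected loss of the expert when it takes over from another policy.

**Definition 2 (Correctness).** A set of rewards $\hat{\mathcal R}$ is *$\epsilon$-correct* if
$$\mathcal R\subseteq\hat{\mathcal R}\subseteq\{r:\operatorname{gap}(r)\le\epsilon\}.$$
A *planner* is a map from rewards to policies. It is *$\epsilon$-correct* if, for every reward, its policy has return within $\epsilon$ of the optimum. An algorithm for active IRL returns a set, and an algorithm for reward-free exploration returns a planner. Either is *$(\epsilon,\delta)$-correct* if its output is $\epsilon$-correct with probability at least $1-\delta$.

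The two inclusions express the recall and precision that Lindner et al. (2022) ask for. We do not use their formal criterion, because it can be met with an inaccurate transition model and an inaccurate reward set (Zhao et al., 2024).

Our lower bound uses only the case $h=1$ of the gap. It therefore also applies to estimating the reward compatibility of Lazzati et al. (2024), with expert trajectories counted as episodes.

### 4.2 Feasible Rewards Determine Optimal Policies

One might hope that IRL only requires learning the part of the environment that matters to the expert. This is not so.

**Theorem 3 (From IRL to planning).** There is a rule, depending on neither $P$ nor $\pi^E$, that turns any $\epsilon$-correct set into a $4(H+1)\epsilon$-correct planner.

The proof uses only the Bellman equations. Hence lower bounds for reward-free exploration transfer to IRL in any class of environments, including classes defined by function approximation.

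### 4.3 Error Propagation

For any function $v$ on states, the shaping reward $v(s_{h+1})-(P_hv)(s_h,a_h)$ makes every policy optimal. Recovering such rewards leads to the error
$$\max_\pi\ \max_{\|v\|_\infty\le1}\ \sum_xd_h^\pi(x)\,\bigl|((\hat P_h-P_h)v)(x)\bigr|.$$
There are two ways to make this large. One can fix $v$ and select the pairs whose noise has a given sign. One can also fix the policy and match $v$ to the noise in its next-state distribution. The following definition has a term for each.

**Definition 4 (Exploration complexity).** For weights $d\ge0$ and counts $n\ge1$ on $\mathcal X$, let
$$
\begin{aligned}
F_h(d,n)={}&\sum_xd(x)\min\Bigl\{\sigma_h(x),\sqrt{\tfrac{\sigma_h(x)}{n(x)}}\Bigr\}\\
&+\sum_y\ \min_{I\subseteq\mathcal X}\Biggl\{\sum_{x\in I}d(x)q_h(x,y)+\sqrt{\sum_{x\notin I}\frac{d(x)^2q_h(x,y)}{n(x)}}\Biggr\}.
\end{aligned}
$$
With $\mu$ and $\pi$ ranging over policies, define
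$$N_h(P,\epsilon)=\min\Bigl\{N\ge0:\ \min_\mu\max_\pi F_h\bigl(d_h^\pi,\,1+Nd_h^\mu\bigr)\le\epsilon\Bigr\},$$
and $N(P,\epsilon)=\max_{h\le H}N_h(P,\epsilon)$.

With $\sigma_h$ replaced by $1$, the first term is the expected confidence width that AceIRL minimizes, up to scaling. In the second term, the errors of different pairs add under one square root, so they average out when a policy spreads its mass. The set $I$ holds transitions that are too rare to estimate. These are charged their probability instead.

## 5 A Lower Bound for Every Environment

A lower bound needs a set of environments for the algorithm to distinguish. Let $\mathcal N(P)$ consist of the models $P'$ that equal $P$ at all steps but one, and that satisfy
$$\tfrac12P_h(y|x)\le P'_h(y|x)\le2P_h(y|x)\quad\text{for all }x,y$$
at that step. No member of this neighborhood is much harder than $P$.

**Lemma 5 (Stability).** For $P'\in\mathcal N(P)$, we have $N(P',8\epsilon)\le2N(P,\epsilon)$.

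**Theorem 6 (Lower bound).** Fix any $P$, any expert, any $\epsilon\in(0,1)$, and $\delta=1/16$. Consider an algorithm for active IRL or for reward-free exploration that is $(\epsilon,\delta)$-correct on every model in $\mathcal N(P)$. It may know $P$ and $\pi^E$. On some model in $\mathcal N(P)$, its expected number of episodes is at least
$$N(P,L^6\epsilon)\,/\,L^3 .$$

The bound does not involve the expert. Under Definition 2, suboptimality gaps of the expert's reward therefore cannot reduce the cost. This does not contradict Lindner et al. (2022), whose criterion differs.

The main difficulty is adaptivity. If we perturb one part of the environment, an algorithm may locate that part and concentrate on it. We show that whenever no small design succeeds, there are disjoint hard blocks of pairs whose union cannot be visited often enough. We then perturb all these blocks at once.

## 6 Active Exploration with Pooled Tests

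The design in Definition 4 depends on $P$, which we cannot afford to estimate entry by entry. PoolIRL avoids computing it. The algorithm handles one step at a time, repeatedly doubles the sample sizes, and retires a set of pairs once the data show that the set is known well enough.

### 6.1 Pooled Uncertainty

Set $\kappa=\epsilon/(H^2L^3)$ and $\theta=\kappa/(HL^7)$. Fix a step and a *level* $\alpha\in\{1,2,4,\dots\}$.

For a pair $x$ with at least $2\alpha$ observed successors, arrange the first $2\alpha$ of them into $\alpha$ couples. Let $\hat P^\alpha_x$ and $\check P^\alpha_x$ be the empirical laws of the first and second members. Let $\hat\sigma^\alpha(x)$ be the fraction of couples whose members differ. For a set $G$ of such pairs, define
$$\hat e_\alpha(G)=\Bigl\|\sum_{x\in G}(\hat P_x^\alpha-\check P_x^\alpha)\Bigr\|_1+\sum_{x\in G}\Bigl(\sqrt{\hat\sigma^\alpha(x)/\alpha}+1/\alpha\Bigr).$$

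A vector $f\ge0$ *passes at level $\alpha$* if $\hat e_\alpha(G)\min_{x\in G}f(x)\le\theta$ for every nonempty subset $G$ of its support. We also use a level $0$, at which only $f=0$ passes.

### 6.2 Problem-Dependent Exploration

For each deterministic policy $\pi$, the algorithm keeps a sub-probability vector $\rho_h^\pi$ on pairs, called its *trusted flow*. Initially $\rho_1^\pi=d_1^\pi$, which is known.

A set $B_0$ of pairs is *settled* at level $\alpha$ if every deterministic $\pi$ has a *witness*. This is a vector $f$ supported on $B_0$ that passes at level $\alpha$ and satisfies
$$0\le f\le\rho_h^\pi,\qquad f(B_0)\ge\rho_h^\pi(B_0)-\kappa .$$
Only the witnesses are propagated to the next step. This prevents errors from growing exponentially with the horizon.

**Algorithm 1 (PoolIRL).** For $h=1,\dots,H$, do the following, counting only the samples collected at step $h$ during this iteration.

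1. Set $B=\mathcal X$, $B^+=\emptyset$ and $\alpha=0$.
2. While $B\neq\emptyset$, apply the first applicable rule.
   - **Retire.** If some $B_0\subseteq B$ with $|B_0|\ge|B|/2$ is settled at level $\alpha$, remove it from $B$ and record its witnesses. For $x\in B_0$, set $\hat P_h(\cdot|x)=\hat P_x^\alpha$. Use any distribution if $\alpha=0$.
   - **Promote.** If a pair in $B$ has at least $2\max\{1,2\alpha\}$ samples, move it to $B^+$.
   - **Explore.** Play one episode with a deterministic policy that maximizes $\rho_h^\pi(B)$.
3. If $B^+\ne\emptyset$, set $B=B^+$, $B^+=\emptyset$ and $\alpha=\max\{1,2\alpha\}$, and return to line 2.
4. Let $f_h^\pi$ be the sum of the recorded witnesses of $\pi$. Obtain $\rho_{h+1}^\pi$ by applying $\pi_{h+1}$ to the state measure $\sum_xf_h^\pi(x)\hat P_h(\cdot|x)$. For $h=H$, keep the state measure itself.

Let $\hat\pi^E$ be a deterministic policy that agrees with all observed expert actions. Compute the gap $\widehat{\operatorname{gap}}$ in $(\hat P,\hat\pi^E)$. Return the set $\{r:\widehat{\operatorname{gap}}(r)\le\epsilon/2\}$ and the planner that selects a deterministic optimal policy in $\hat P$.

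### 6.3 Sample Complexity of PoolIRL

**Theorem 7 (Upper bound).** Let $\epsilon,\delta\in(0,1)$ and $\epsilon'=\epsilon/(H^3L^{12})$. For every $P$ and every expert, with probability at least $1-\delta$, PoolIRL returns an $\epsilon$-correct set and an $\epsilon$-correct planner after at most
$$H^2L^6\Bigl(N(P,\epsilon')+\frac{SA}{\epsilon'}\Bigr)$$
episodes. If $\sigma_h(x)\ge c>0$ for all $h$ and $x$, the bracket can be replaced by $N(P,c\epsilon')$.

By Lemma 5, on every model in $\mathcal N(P)$ the bracket is at most $2N(P,\epsilon'/8)+SA/\epsilon'$. Together with Theorem 6, this shows that one algorithm is locally minimax at all environments simultaneously, within the stated factors.

## 7 Examples

Definition 4 has a simple consequence in terms of individual pairs.

**Proposition 8.** Let $b_h(x)$ be the number of possible successors of $x$. Then
$$N_h(P,\epsilon)\le\frac9{\epsilon^2}\sum_{x:\ \operatorname{reach}_h(x)>0}\min\bigl\{b_h(x),\ 1+S\cdot\operatorname{reach}_h(x)\bigr\}.$$

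A pair is therefore expensive only if the agent can aim at it and it also has many successors. At the first step only $A$ pairs are reachable. At later steps, $\operatorname{reach}_h(x)$ is at most the largest transition probability. This gives the following bounds.

| Environment | $\epsilon^2N(P,\epsilon)$ |
|---|---|
| Arbitrary | $O(S^2A)$ |
| Every transition uniform on $b$ states | $O(SA\min\{b,S/b\})$, hence $O(S^{3/2}A)$ |
| All transition probabilities $O(1/S)$ | $O(SA)$ |

In the last case, Theorem 7 gives $\tilde O(\operatorname{poly}(H)\,SA/\epsilon^2)$ episodes for every $\epsilon$. For fixed $H$ and $\epsilon$ and large $S$, the algorithm recovers the feasible set while seeing a vanishing fraction of the possible transitions.

The example from the introduction realizes the intermediate rates.

**Proposition 9.** Let $S\ge2$, and partition the states into groups of size $g$. Suppose the attainable state distributions at step $h$ are exactly the mixtures of the uniform distributions on the groups, and that $P_h(y|x)=1/S$. Then $N_h(P,\epsilon)=\Theta\bigl(S^2A/(g\epsilon^2)\bigr)$ for $\epsilon\le1/8$.

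## 8 Conclusion

We characterized the sample complexity of active IRL in every tabular environment. Within the factors of Theorems 6 and 7, it is the value of one design problem, is the same for all experts, and equals the complexity of reward-free exploration.

Several questions remain. Our bounds are not tight in $H$, and in the worst case their dependence on $H$ is weaker than that of minimax algorithms. The additive $SA/\epsilon$ term has no matching lower bound here, which matters for nearly deterministic dynamics. Finally, the retirement rule searches over policies and subsets, and we do not know whether a polynomial-time algorithm can attain the same guarantee.

## References

- Al-Marjani, A., Tirinzoni, A., and Kaufmann, E. (2023). Active coverage for PAC reinforcement learning. *COLT*.
- Amortila, P., Foster, D. J., and Krishnamurthy, A. (2024). Scalable online exploration via coverability. *ICML*.
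- Chen, Z., and Zhang, Z. (2026). Optimal multi-reward reinforcement learning. arXiv:2609.36486.
- Cohen, D., Kontorovich, A., and Wolfer, G. (2020). Learning discrete distributions with infinite support. *NeurIPS*.
- Domingues, O. D., Ménard, P., Kaufmann, E., and Valko, M. (2021). Episodic reinforcement learning in finite MDPs: Minimax lower bounds revisited. *ALT*.
- Freedman, D. A. (1975). On tail probabilities for martingales. *Annals of Probability*.
- Gittens, A., and Tropp, J. A. (2009). Error bounds for random matrix approximation schemes. Preprint.
- Jin, C., Krishnamurthy, A., Simchowitz, M., and Yu, T. (2020). Reward-free exploration for reinforcement learning. *ICML*.
- Kaufmann, E., Ménard, P., Domingues, O. D., Jonsson, A., Leurent, E., and Valko, M. (2021). Adaptive reward-free exploration. *ALT*.
- Lazzati, F., Mutti, M., and Metelli, A. M. (2024). How does inverse RL scale to large state spaces? A provably efficient approach. *NeurIPS*.
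- Li, G., Yan, Y., Chen, Y., and Fan, J. (2024). Minimax-optimal reward-agnostic exploration in reinforcement learning. *COLT*.
- Lindner, D., Krause, A., and Ramponi, G. (2022). Active exploration for inverse reinforcement learning. *NeurIPS*.
- Ménard, P., Domingues, O. D., Jonsson, A., Kaufmann, E., Leurent, E., and Valko, M. (2021). Fast active learning for pure exploration in reinforcement learning. *ICML*.
- Metelli, A. M., Lazzati, F., and Restelli, M. (2023). Towards theoretical understanding of inverse reinforcement learning. *ICML*.
- Metelli, A. M., Ramponi, G., Concetti, A., and Restelli, M. (2021). Provably efficient learning of transferable rewards. *ICML*.
- Ng, A. Y., Harada, D., and Russell, S. (1999). Policy invariance under reward transformations. *ICML*.
- Ng, A. Y., and Russell, S. (2000). Algorithms for inverse reinforcement learning. *ICML*.
- Puterman, M. L. (1994). *Markov Decision Processes*. Wiley.
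- Ridel, O., and Cohen, A. (2026). Improved bounds for reward-agnostic and reward-free exploration. arXiv:2602.16363.
- Zhao, L., Wang, M., and Bai, Y. (2024). Is inverse reinforcement learning harder than standard reinforcement learning? A theoretical perspective. *ICML*.

# Appendix

## A Proofs

We omit the step index when it is fixed, and write $P_x=P_h(\cdot|x)$ and $K=SA$.

### A.1 The Feasible Set

**Proof of Theorem 3.** Put $M=2(H+1)$. Given $r$, the rule selects a reward $u$ and a deterministic policy $\pi$ such that:

- both $u$ and $-u$ belong to $\hat{\mathcal R}$;
- $Mu\ge r$ everywhere, with equality at the actions of $\pi$ and at the final step.

It returns $\pi$.

Such a choice exists. Let $V^*$ be the optimal value function of $r$, and set
$$Mu_h(s,a)=V_h^*(s)-(P_hV^*_{h+1})(s,a),\qquad Mu_{H+1}=r_{H+1}.$$
Then $|u|\le1$. Under $u$, every policy has value function $V^*/M$, so $\pm u\in\mathcal R\subseteq\hat{\mathcal R}$. The Bellman optimality equation gives the second condition for an optimal $\pi$.

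Now take any valid choice and any policy $\pi'$. Both $u$ and $-u$ have gap at most $\epsilon$, so
$$J(\pi',r)\le MJ(\pi',u)\le M\bigl(J(\pi^E,u)+\epsilon\bigr)\le M\bigl(J(\pi,u)+2\epsilon\bigr)=J(\pi,r)+2M\epsilon.\qquad\square$$

**Lemma A.1 (Separation).** Let $P'$ and $P''$ differ only at step $h$, and suppose every state has an action on which they agree. If one set, or one planner, is $\epsilon$-correct for both, then for all $\pi$ and all $\|v\|_\infty\le1$,
$$\sum_xd_h^\pi(x)\,|(P'_x-P''_x)v|\le4\epsilon .$$

*Proof.* The laws $d_h^\pi$ are the same in both models. Let $g(x)=(P'_x-P''_x)v$, and let $\Delta$ be the difference between the largest and smallest values of $\langle d_h^\pi,g\rangle$ over policies.

Given $\pi$, switch at step $h$ to an action with $g=0$ whenever the chosen action has $g<0$. This attains $\langle d^\pi_h,g_+\rangle$. The opposite switch attains $-\langle d^\pi_h,g_-\rangle$. Hence $\langle d_h^\pi,|g|\rangle\le\Delta$.

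To bound $\Delta$, we use rewards that vanish outside steps $h$ and $h+1$ and have $r_{h+1}=v$.

For a set, take $r_h(x)=-P'_xv$. Both $r$ and $-r$ are feasible under $P'$, so both have gap at most $\epsilon$ under $P''$. The return of $\pi$ under $P''$ is $-\langle d_h^\pi,g\rangle$. Thus $\Delta\le2\epsilon$.

For a planner, take $r_h(x)=-\frac12(P'_x+P''_x)v$. The returns in the two models are $\pm\frac12\langle d_h^\pi,g\rangle$. One policy is $\epsilon$-optimal for both signs, so $\Delta\le4\epsilon$. $\square$

### A.2 Properties of the Complexity

For real $\alpha\ge1$, define
$$\varphi_\alpha(t)=\min\{t,\sqrt{t/\alpha}\},\qquad e_\alpha(G)=\sum_{x\in G}\varphi_\alpha(\sigma(x))+\sum_y\varphi_\alpha(q(G,y)).$$

**Lemma A.2.** The function $F$ is nondecreasing in $d$ and $q$, and nonincreasing in $n$. It is subadditive over weight vectors with disjoint supports, and $F(d,n)\le2\|d\|_1$. For constant counts $\alpha$ and any $w\ge0$,
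$$F(w\mathbf 1_G,\alpha)=w\,e_\alpha(G).$$

*Proof.* Monotonicity is immediate. For subadditivity, take the union of the minimizing sets $I$, each restricted to its own support, and use $\sqrt{a+b}\le\sqrt a+\sqrt b$. Taking $I=\mathcal X$ gives the bound $2\|d\|_1$.

The function $\varphi_\alpha$ is concave and vanishes at zero, so it is subadditive. For every $I$, therefore,
$$q(G\cap I,y)+\sqrt{q(G\setminus I,y)/\alpha}\ge\varphi_\alpha(q(G,y)).$$
Equality holds for $I=G$ or for $I=\emptyset$. $\square$

**Proof of Lemma 5.** Under $P'$, every visitation probability changes by a factor of at most two. Also $q'\le4q$, because $1-P'_x(y)=\sum_{y'\ne y}P'_x(y')\le2(1-P_x(y))$. Use the same exploration policy for twice as many episodes. The counts do not decrease, and doubling $d$ while quadrupling $q$ multiplies $F$ by at most $8$. $\square$

The next lemma is the standard logarithmic design, used in RL by Li et al. (2024) and Amortila et al. (2024).

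**Lemma A.3.** Let $\nu>0$ be weights on the reachable pairs. There is a policy $\mu$ such that, summing over these pairs, $\sum_x\nu(x)d^\pi(x)/d^\mu(x)\le\sum_x\nu(x)$ for all $\pi$.

*Proof.* Maximize $\sum_x\nu(x)\ln d^\mu(x)$ over the compact convex set of visitation laws. The derivative at the maximizer in the direction $d^\pi-d^\mu$ is nonpositive. $\square$

**Proof of Proposition 8.** Let $\nu(x)$ be the summand and $W=\sum_x\nu(x)$. Take $\mu$ from Lemma A.3 and $n=1+Nd^\mu$. For $d=d^\pi$, we have $\sum_x\nu(x)d(x)/n(x)\le W/N$. Choose $I=\emptyset$. By Cauchy–Schwarz, each of the following is at most $\sqrt{W/N}$.

- The first term of $F$ is at most $\sum_xd(x)/\sqrt{n(x)}$.
- Pairs with $\nu(x)=b(x)$ contribute at most $\sum d(x)\sqrt{b(x)/n(x)}$ to the second term.
- The other pairs contribute at most $\bigl(S\sum d(x)^2/n(x)\bigr)^{1/2}$, and they satisfy $Sd(x)\le\nu(x)$.

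Hence $F\le3\sqrt{W/N}$. $\square$

**Proof of Proposition 9.** The upper bound follows from Proposition 8, since $\operatorname{reach}(x)=1/g$.

For the lower bound, fix $\mu$ and $N$. Some combination of a group and an action has $d^\mu$-mass at most $g/K$. At least half of its $g$ pairs have count at most $\alpha=1+2N/K$. Call this set $G$. A policy puts mass $1/g$ on each pair of $G$, and $q(G,y)\ge g/(4S)$. Lemma A.2 gives
$$\max_\pi F(d^\pi,1+Nd^\mu)\ge e_\alpha(G)/g\ge\min\bigl\{1/4,\sqrt{S/(4g\alpha)}\bigr\}.$$
For this to be at most $\epsilon\le1/8$, we need $\alpha\ge S/(4g\epsilon^2)\ge16$. Hence $N\gtrsim KS/(g\epsilon^2)$. $\square$

### A.3 The Lower Bound

Fix a step attaining $N:=N(P,L^6\epsilon)$. We may assume $N>0$. Put $\eta=65\epsilon$ and $T=16N/L^3$.

An *$\alpha$-block* consists of a nonempty set $G$ of pairs, a set $Y$ of states, a weight $w>0$ and an amplitude $\lambda\in(0,1]$ with the following properties.

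- **(B1)** Some policy has $d^\pi(x)\ge w$ for all $x\in G$.
- **(B2)** $w\lambda\,q(G,Y)\ge\eta$.
- **(B3)** $q(x,Y)\le2q(x',Y)$ for all $x,x'\in G$.
- **(B4)** Either $\alpha\lambda^2q(x,Y)\le1$ for all $x\in G$, or $\alpha\lambda^2q(G,y)\le1$ for all $y\in Y$.

Containment and disjointness of blocks refer to their sets $G$.

Condition (B1) implies $w|G|\le1$. The two cases of (B4) then bound $w\lambda q(G,Y)$ by $w\sum_{x\in G}\sqrt{q(x,Y)/\alpha}$ and by $w\sum_{y\in Y}\sqrt{q(G,y)/\alpha}$, respectively. Both are at most $\sqrt{S/\alpha}$. So there are no $\alpha$-blocks when $\alpha>S/\eta^2$.

**Lemma A.4 (Sets without blocks are easy).** If $B$ contains no $\alpha$-block and $n\ge\alpha$ on $B$, then $F(d^\pi\mathbf 1_B,n)\lesssim L^3\eta$ for every $\pi$.

*Proof.* Pairs with $d^\pi(x)\le\eta/K$ contribute at most $2\eta$. Split the others into $O(L)$ classes $G$ on which $w\le d^\pi<2w$. By Lemma A.2, it suffices to show $w\,e_\alpha(G)\lesssim L^2\eta$ for each class.

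Put $\lambda_t=\min\{1,(\alpha t)^{-1/2}\}$. Then $\alpha\lambda_t^2t\le1$, and $\varphi_\alpha(t')\le\sqrt2\lambda_tt'$ whenever $t/2<t'\le t$.

*The sum over pairs.* Pairs with $\sigma(x)\le\eta$ contribute at most $w|G|\eta\le\eta$. Split the others into $O(L)$ classes $G'$ with $t/2<\sigma(x)\le t$. Take $Y$ to be all states. Then $(G',Y,w,\lambda_t)$ satisfies (B1), (B3) and (B4), so it violates (B2). Each class thus contributes at most $\sqrt2\eta$.

*The sum over states.* States with $q(G,y)\le\eta/S$ contribute at most $\eta$. Split the others into $O(L)$ classes $Y$ with $t/2<q(G,y)\le t$. One class contributes at most $\sqrt2w\lambda_tq(G,Y)$.

Pairs with $q(x,Y)\le\eta$ account for at most $\sqrt2\eta$ of this. Split the remaining pairs into $O(L)$ classes $G'$ satisfying (B3). Since $q(G',y)\le t$ on $Y$, the tuple $(G',Y,w,\lambda_t)$ satisfies (B1) and (B4) as well. It therefore violates (B2), and $G'$ accounts for at most $\sqrt2\eta$. $\square$

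Let $\mathcal X_1$ be the pairs that use the first action, and $\mathcal X_2=\mathcal X\setminus\mathcal X_1$.

**Lemma A.5 (Packing).** There are $\alpha\ge1$, $i\in\{1,2\}$ and a nonempty family of disjoint $\alpha$-blocks in $\mathcal X_i$ whose union $U$ satisfies
$$T\cdot\operatorname{reach}(U)\le\alpha|U|.$$

*Proof.* Suppose not. We construct a design that contradicts the definition of $N$.

Start with $n\equiv1$. For $i=1,2$ in turn, process the levels $\alpha=1,2,4,\dots$, beginning with $B=\mathcal X_i$. At level $\alpha$, all pairs in $B$ have $n\ge\alpha$. While $B$ is nonempty, let $U$ be the union of a maximal family of disjoint $\alpha$-blocks in $B$, and apply the first applicable rule.

1. If $|U|\le|B|/2$, retire $B\setminus U$ and replace $B$ by $U$. By maximality, the retired set contains no $\alpha$-block.
2. If some pair in $B$ has $n\ge2\alpha$, move it to the next level.
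3. Otherwise, by assumption, some policy has $d^\pi(B)\ge\operatorname{reach}(U)>\alpha|B|/(2T)$. Add $t\,d^\pi$ to $n$, where $t$ is the least weight that brings a pair of $B$ to count $2\alpha$.

Rules 1 and 2 shrink $B$, and rule 3 is followed by rule 2, so each level ends. Once $\alpha>S/\eta^2$, rule 1 retires everything. There are thus $O(L)$ levels.

Consider the part of a level during which $b/2<|B|\le b$. Each pair gains at most $\alpha$ while it is in $B$, for a total gain of at most $\alpha b$. Each unit of weight adds more than $\alpha b/(4T)$ to this gain. The weight added is therefore at most $4T$. Summing over dyadic $b$ and over levels, the total weight is $N'\lesssim L^2T$, so $N'<N$. By convexity, the final counts have the form $n=1+N'd^\mu$.

Each retirement at least halves $B$. Hence $\mathcal X$ is partitioned into $O(L^2)$ retired sets. Lemmas A.2 and A.4 give $F(d^\pi,n)\lesssim L^5\eta$, and so $F(d^\pi,n)\le L^6\epsilon$ for all $\pi$. This contradicts $N'<N$. $\square$

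**Proof of Theorem 6.** Take the blocks from Lemma A.5.

*The perturbed models.* For each block $(G,Y,w,\lambda)$, draw independent uniform signs $\xi_x$ for $x\in G$ and $\zeta_y$ for $y\in Y$. Use separate signs for different blocks, and put $\zeta_y=0$ outside $Y$. For $x\in G$, set
$$z_x(y)=\tfrac\lambda4\xi_x\zeta_y,\qquad P'_x(y)=P_x(y)\bigl(1+z_x(y)-P_xz_x\bigr).$$
Leave all other transitions unchanged. Each $P'_x$ is a distribution, and the factor in parentheses lies in $[1/2,3/2]$. Hence $P'\in\mathcal N(P)$. Every state has an unperturbed action, because $U\subseteq\mathcal X_i$.

We have
$$P'_x(y)-P_x(y)=P_x(y)\sum_{y'\ne y}P_x(y')\bigl(z_x(y)-z_x(y')\bigr).$$
Consequently, for $x\in G$ and $y\in Y$,
$$|P'_x(y)-P_x(y)|\le\tfrac\lambda2q(x,y),\qquad \mathbb E\bigl[\xi_x\zeta_y(P'_x(y)-P_x(y))\bigr]=\tfrac\lambda4q(x,y).\tag{1}$$

*Information in one transition.* For two choices $z,z'$, the KL divergence between the resulting successor laws of $x$ is at most their $\chi^2$ divergence. This is at most $2\operatorname{Var}_{P_x}(z-z')$. Also
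$$\operatorname{Var}_{P_x}(\zeta)=\sum_{y\in Y}\zeta_y\operatorname{Cov}_{P_x}(\zeta,\mathbf 1_y)\le2q(x,Y).$$
So flipping $\xi_x$ gives divergence at most $\lambda^2q(x,Y)$ per visit to $x$. Flipping $\zeta_y$ gives at most $\lambda^2q(x,y)$ per visit to each $x\in G$.

*An undersampled block.* Suppose the algorithm uses at most $T/16=N/L^3$ episodes in expectation on every one of these models. Let $\bar n(x)$ be its expected number of visits to $x$ at the perturbed step, averaged over the signs.

The earlier steps are unperturbed. Each episode therefore enters $U$ with conditional probability at most $\operatorname{reach}(U)$, and
$$\bar n(U)\le T\operatorname{reach}(U)/16\le\alpha|U|/16.$$
Some block has $\bar n(G)\le\alpha|G|/16$. Fix it and write $Q=q(G,Y)$. By (B3), $q(x,Y)\le2Q/|G|$, so
$$\sum_{x\in G}\bar n(x)q(x,Y)\le\alpha Q/8.\tag{2}$$

Let $\tau_x$ be the total variation distance between the laws of the output before and after flipping $\xi_x$, averaged over all signs. Define $\tau_y$ likewise for $\zeta_y$.

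The KL divergence between two output laws is at most the sum over pairs of the expected number of visits times the divergence per visit. This is the chain rule for stopped interactions (Domingues et al., 2021). Pinsker's and Jensen's inequalities now give
$$\tau_x^2\le\tfrac12\lambda^2\bar n(x)q(x,Y),\qquad\tau_y^2\le\tfrac12\lambda^2\sum_{x\in G}\bar n(x)q(x,y).$$

Put $\tau_{xy}=\min\{\tau_x,\tau_y\}$. Use the first bound in the first case of (B4), and the second bound in the second case. Together with (2), either gives
$$\sum_{G\times Y}q(x,y)\tau_{xy}^2\le\frac1{2\alpha}\sum_{x\in G}\bar n(x)q(x,Y)\le\frac Q{16}.$$
By Cauchy–Schwarz, $\sum_{G\times Y}q(x,y)\tau_{xy}\le Q/4$.

*The contradiction.* Let $\tilde P$ be a model in our finite family for which the algorithm's output is $\epsilon$-correct. Choose it by a fixed rule, and take any member if there is none. Consider
$$\Sigma=\sum_{G\times Y}\xi_x\zeta_y\bigl(P'_x(y)-\tilde P_x(y)\bigr).$$

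The quantity $\tilde P_x(y)-P_x(y)$ is a function of the output, and by (1) it is bounded in absolute value by $\lambda q(x,y)/2$. Pair the sign patterns that differ only in $\xi_x$, or only in $\zeta_y$. This shows
$$\mathbb E\bigl[\xi_x\zeta_y(\tilde P_x(y)-P_x(y))\bigr]\le\tfrac\lambda2q(x,y)\tau_{xy}.$$
With (1), we obtain $\mathbb E\Sigma\ge\lambda Q/4-\lambda Q/8=\lambda Q/8$.

On the other hand, $\Sigma\le\lambda Q$ always. When the output is correct for $P'$, it is also correct for $\tilde P$. In that case, Lemma A.1 with $v=\zeta$ and the policy from (B1) gives $w\Sigma\le4\epsilon$. Hence
$$\lambda Q/8\le4\epsilon/w+\lambda Q/16.$$
This says $w\lambda Q\le64\epsilon$, which contradicts (B2). $\square$

### A.4 Analysis of PoolIRL

For each step and pair, draw in advance an i.i.d. sequence of successors, to be revealed while that step is processed. All other transitions use fresh randomness. The statistics of Section 6.1 are then defined for every level and every set of pairs.

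For a level $\alpha\ge1$, put $\beta(x)=\sqrt{\sigma(x)/\alpha}+1/\alpha$, and define $\hat\beta$ in the same way from $\hat\sigma^\alpha$. Let
$$Z(G)=\Bigl\|\sum_{x\in G}(\hat P^\alpha_x-P_x)\Bigr\|_1,\qquad D(G)=\Bigl\|\sum_{x\in G}(\hat P^\alpha_x-\check P^\alpha_x)\Bigr\|_1,$$
so that $\hat e_\alpha(G)=D(G)+\hat\beta(G)$.

Call $G$ *homogeneous* if $\beta$ varies on it by a factor of at most two. For $\alpha\le2^L$, every set splits into $O(L)$ homogeneous sets.

**Lemma A.6 (Good event).** With probability at least $1-\delta/2$, the following hold for all steps and all levels $1\le\alpha\le2^L$.

1. Every set $G$ satisfies $\hat e_\alpha(G)\lesssim L\bigl(e_\alpha(G)+|G|/\alpha\bigr)$.
2. Every $f\in[0,1]^{\mathcal X}$ that passes at level $\alpha$ satisfies $\bigl\|\sum_xf(x)(\hat P^\alpha_x-P_x)\bigr\|_1\lesssim L^4\theta$.

*Proof.* We use Freedman's (1975) inequality. If a martingale has increments bounded by $b$ and total conditional variance at most $V$, its deviation is $O(\sqrt{Vt}+bt)$ with probability at least $1-2e^{-t}$.

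Changing one sample changes $Z(G)$ or $D(G)$ by at most $2/\alpha$. Two independent successors of $x$ differ with probability $\sigma(x)$. The Doob increment belonging to a sample of $x$ therefore has conditional variance at most $\frac12(2/\alpha)^2\sigma(x)$. The total is at most $4\sigma(G)/\alpha$.

Take $t=|G|L$. For homogeneous $G$, we have $\sqrt{|G|\sigma(G)/\alpha}+|G|/\alpha\lesssim\beta(G)$. Hence
$$|Z(G)-\mathbb EZ(G)|+|D(G)-\mathbb ED(G)|\lesssim L\beta(G).\tag{3}$$

The same inequality, applied to the binomial variable $\alpha\hat\sigma^\alpha(x)$ with $t=L$, gives $|\hat\sigma^\alpha(x)-\sigma(x)|\le\sigma(x)/2+O(L/\alpha)$. In particular, $\hat\beta\lesssim L\beta$ and $\beta\lesssim L\hat\beta$.

Since $\sum_{G\ne\emptyset}e^{-|G|L}\le2Ke^{-L}$, all these bounds hold together except with probability $O(HLKe^{-L})\le\delta/2$.

Next, Jensen's inequality and the triangle inequality give $\mathbb EZ\le\mathbb ED\le2\mathbb EZ$. Coordinate $y$ contributes at most $\min\{2q(G,y),\sqrt{q(G,y)/\alpha}\}$ to $\mathbb EZ(G)$. So $\mathbb ED(G)\le4e_\alpha(G)$. Also $\beta(G)\le e_\alpha(G)+2|G|/\alpha$.

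For claim 1, split $G$ into $O(L)$ homogeneous sets. Apply (3) to each, and use the subadditivity of $D$, the monotonicity of $e_\alpha$ and the additivity of $\beta$.

For claim 2, (3) gives $Z(G)\le D(G)+O(L\beta(G))\lesssim L^2\hat e_\alpha(G)$ for homogeneous $G$. Split $G_t=\{x:f(x)>t\}$ into homogeneous sets. Because $f$ passes, $Z(G_t)\lesssim L^3\theta/t$. Also $Z(G_t)\le2K$. Since $f=\int_0^1\mathbf 1_{G_t}\,dt$, the norm in claim 2 is at most
$$\int_0^1Z(G_t)\,dt\lesssim\theta+L^3\theta\ln(K/\theta)\lesssim L^4\theta.\qquad\square$$

From now on we work on the good event. Write $f^\pi_{H+1}=\rho^\pi_{H+1}$.

**Lemma A.7 (Trusted flows).** The algorithm uses no level above $2^L$. For every deterministic $\pi$, once $v=\rho_h^\pi$ or $v=f_h^\pi$ has been defined,
$$\|(v-d_h^\pi)_+\|_1\le\kappa/2,\qquad\|(d_h^\pi-v)_+\|_1\lesssim HL^2\kappa.$$

*Proof.* We have $e_\alpha(G)+|G|/\alpha\le3|G|\sqrt{S/\alpha}$. A sub-probability vector has minimum at most $1/|G|$ on $G$. By Lemma A.6, every such vector passes at level $2^L$. At that level the retirement rule always applies, so no pair is promoted further.

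Each retirement at least halves $B$. There are thus $O(L^2)$ retirements per step.

Since $f_h^\pi\le\rho_h^\pi$ and $P_h$ is stochastic,
$$\|(\rho_{h+1}^\pi-d_{h+1}^\pi)_+\|_1\le\|(\rho_h^\pi-d_h^\pi)_+\|_1+\Bigl\|\sum_xf_h^\pi(x)\bigl(\hat P_h(\cdot|x)-P_h(\cdot|x)\bigr)\Bigr\|_1.$$
The vector $f_h^\pi$ is a sum of $O(L^2)$ witnesses. By Lemma A.6, the last term is $O(L^6\theta)=O(\kappa/(HL))$. Summing over steps proves the first bound.

Each retirement discards mass at most $\kappa$, so $1-\|v\|_1\lesssim HL^2\kappa$. The second bound follows from the identity
$$\|(d_h^\pi-v)_+\|_1=1-\|v\|_1+\|(v-d_h^\pi)_+\|_1.\qquad\square$$

**Lemma A.8 (Correctness).** If the algorithm terminates, both outputs are $\epsilon$-correct.

*Proof.* Let $\pi$ and $\pi'$ be deterministic policies that agree, at each step, on all states visited at that step. Write $\hat d$ and $\hat J$ for visitation laws and returns in $\hat P$.

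The vector $f_h^\pi$ vanishes on unvisited states, because their pairs are retired at level $0$. Induction on $h$ then gives $f_h^\pi\le\hat d_h^{\pi'}$. By Lemma A.7,
$$\|\hat d_h^{\pi'}-d_h^\pi\|_1=2\|(d_h^\pi-\hat d_h^{\pi'})_+\|_1\le2\|(d_h^\pi-f_h^\pi)_+\|_1\lesssim HL^2\kappa.$$
Summing over $h$ and using $H^2L^2\kappa=\epsilon/L$, we obtain
$$|\hat J(\pi',r)-J(\pi,r)|\le\epsilon/8\quad\text{for all rewards }r.\tag{4}$$
Taking $\pi'=\pi$ proves that the planner is correct.

Let $\pi\circ_h\pi^E$ follow $\pi$ before step $h$ and the expert from step $h$ on. Then
$$\operatorname{gap}(r)=\max_{\pi,h}\bigl[J(\pi,r)-J(\pi\circ_h\pi^E,r)\bigr],$$
and deterministic policies suffice in this maximum. By (4), $|\widehat{\operatorname{gap}}(r)-\operatorname{gap}(r)|\le\epsilon/4$ for every $r$. Feasible rewards have gap zero, so both inclusions of Definition 2 hold. $\square$

**Lemma A.9 (Progress).** Suppose that at step $h$ some counts $n^*=1+Nd^\mu$ satisfy, for all $\pi$,
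$$F(d^\pi,n^*)\le\epsilon',\qquad\sum_x\frac{d^\pi(x)}{n^*(x)}\le\epsilon'.\tag{5}$$
Put $\bar\alpha=\max\{1,\alpha\}$. Every episode played at step $h$ and level $\alpha$ uses a policy $\pi$ with
$$N\,d^\pi(B)\gtrsim\frac{\bar\alpha|B|}{HL^2}.$$

*Proof.* We first show that $B^\circ=\{x\in B:n^*(x)\le2\bar\alpha\}$ is settled. Fix a deterministic $\pi$.

If $\alpha=0$, then (5) and Lemma A.7 give $\rho^\pi(B^\circ)\le2\epsilon'+\kappa/2\le\kappa$. So $f=0$ is a witness.

If $\alpha\ge1$, take $f=\min\{\rho^\pi,d^\pi\}\mathbf 1_{B^\circ}$. By Lemma A.7, this discards mass at most $\kappa/2$. For a nonempty $G\subseteq B^\circ$, put $w=\min_Gf$. Lemma A.2 and (5) give
$$w\,e_\alpha(G)\le\sqrt2\,w\,e_{2\alpha}(G)\le\sqrt2\,\epsilon',\qquad w|G|/\alpha\le2\epsilon'.$$
By Lemma A.6, $w\,\hat e_\alpha(G)\lesssim L\epsilon'=\theta/L$. So $f$ passes.

When the algorithm explores, no half of $B$ is settled. Thus more than half of the pairs in $B$ lie outside $B^\circ$. Each of them has $Nd^\mu(x)>2\bar\alpha-1\ge\bar\alpha$. Therefore
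$$N\operatorname{reach}(B)>\bar\alpha|B|/2.$$

The set $B$ itself is not settled, so the policy played has $\rho^\pi(B)>\kappa$. Lemma A.7 and the choice of $\pi$ then give
$$d^\pi(B)\ge\rho^\pi(B)/2,\qquad\operatorname{reach}(B)\le\rho^\pi(B)+O(HL^2\kappa)\lesssim HL^2\rho^\pi(B).$$
Combining the last two displays proves the claim. $\square$

**Proof of Theorem 7.** We first construct counts satisfying (5). At each step, combine the design attaining $N_h(P,\epsilon')$ with weight $K/\epsilon'$ on the policy of Lemma A.3 for $\nu\equiv1$. This gives (5) with $N\le N(P,\epsilon')+K/\epsilon'$.

If all $\sigma(x)\ge c$, the first term of $F$ is at least $c\sum_xd^\pi(x)/n^*(x)$. The design attaining $N_h(P,c\epsilon')$ then satisfies (5) by itself.

Now divide the run into *phases*. In a phase, the step and the level are fixed, and $b/2<|B|\le b$ for a power of two $b$. There are $O(HL^2)$ phases with level at most $2^L$. A pair receives at most $2\bar\alpha$ new samples before it leaves $B$. Hence at most $2\bar\alpha b$ episodes of a phase hit the current set $B$.

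Let $X_j$ indicate that episode $j$ of a phase hits $B$, and let $p_j$ be its conditional probability given the past. Since $\mathbb E[e^{-X_j}\mid\text{past}]\le e^{-p_j/2}$, the process $\exp\bigl(\sum_j(p_j/2-X_j)\bigr)$ is a supermartingale. This does not depend on the good event. By the maximal inequality and a union bound, with probability at least $1-\delta/2$,
$$\sum_jp_j\le2\sum_jX_j+2L\le4\bar\alpha b+2L$$
at all times in all these phases.

On the good event, Lemma A.9 gives $Np_j\gtrsim\bar\alpha b/(HL^2)$. Each phase therefore lasts $O(NHL^3)$ episodes. The algorithm terminates after $O(NH^2L^5)$ episodes, which is at most $NH^2L^6$. Lemma A.8 gives correctness. $\square$
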